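\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[rm,center,compact]{titlesec}
\usepackage[authoryear,round]{natbib}
\titlelabel{\thetitle.\quad}
\numberwithin{equation}{section}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotic Composite Estimation by Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Li, Wang and Zhu showed that their composite quantile regression estimator is asymptotically linear with remainder $O_p(n^{-3/4})$. The result rests on the Bahadur representation of regression quantiles, whose rate is usually derived from a uniform bound on an empirical process. This paper proves the theorem, together with the Bahadur representation, from one second moment calculation and the subgradient inequality at $2p+2$ points, where $p$ is the number of predictors. No covering argument, exponential inequality or preliminary consistency proof is needed. A short proof of the companion theorem on kernel regression is included, with two necessary corrections to its statement.
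\end{abstract}

\section{INTRODUCTION}

Combining estimators over several values of an auxiliary parameter is an old way to improve them. \citet{Koenker84} and \citet{ZY} combined quantile levels to gain efficiency in linear models. \citet{SS} and \citet{Hardle} combined bandwidths to cancel the leading bias of a kernel estimator. \citet{LLWZ}, called LLWZ below, placed both devices in one framework, asymptotic composite regression (ACR); see also \citet{LLWZ19}.

The general ACR identity is one line of algebra, and the analysis lies in the applications. The hardest of these is Theorem 4.3 of LLWZ, on quantile regression, which is taken here as the main theorem. It requires a Bahadur representation for each initial estimator, and a bound of the same order for a correction term in which that estimator appears inside indicator functions.

For sample quantiles the representation is due to \citet{Bahadur}, and the exact order of its remainder to \citet{Kiefer}. Short proofs exist if a remainder $o_p(n^{-1/2})$ is enough: \citet{Ghosh} used monotonicity, and \citet{Pollard} and \citet{HP} used convexity. The rate $O_p(n^{-3/4})$ for regression quantiles was obtained by \citet{Jur}. Almost sure rates for general $M$-estimators are in \citet{Niemiro} and \citet{HS}. In regression, the derivations of such rates known to me linearize the score uniformly over a ball. A single net with an exponential inequality loses a logarithmic factor, and removing it takes chaining or a comparable maximal inequality.

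The proof below does not linearize uniformly. It has three steps.
\begin{enumerate}
\item ({\it Two deleted observations}) The score is evaluated near the explicit linear approximation to the estimator. This point is random, but depends little on any one observation. Deleting observations in pairs therefore bounds the second moment of the linearization error.
\item ({\it Finitely many points}) By convexity, the scores at $2p+2$ such points locate every minimizer.
\item ({\it A negligible correction}) The ACR correction is a multiple of the score at the minimizer. Only exactly fitted observations contribute to it, and a first moment bounds their contribution.
\end{enumerate}

Locating a minimizer by convexity is an idea from the papers just cited. The deletion device comes from the theory of stable learning rules \citep{RW,BE}. The closest use of it that I know is Lemma 2 of \citet{CSA}, which derives stochastic equicontinuity from stability. That lemma requires perturbations of size $o(n^{-1/2})$ in $L^2$. It does not apply here, because moving a threshold by $1/n$ changes an indicator by exactly the order $n^{-1/2}$. Step 1 instead bounds the perturbations by conditionally independent variables and multiplies their $L^1$ norms.

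Section 2 describes the models, and Section 3 the estimators. Section 4 states the main theorem, and also the kernel theorem (Theorem 4.4 of LLWZ) behind their claim of bias reduction. Both are proved in the Appendix, where the Lindeberg--Feller theorem is the only limit theorem used. The copy of LLWZ available to me omits their appendix, so the comparison above is with the published routes to the representation that they quote.

\section{EXAMPLES AND ASYMPTOTIC REPRESENTATION}

{\it Example 1 (Linear quantile regression)}. Let $Y_i=\beta^\top X_i+e_i$, where the $e_i$ are i.i.d.\ with a positive density $f$ and $\tau$th quantile $b_\tau$, $0<\tau<1$. The vectors $X_i\in\mathbb R^p$ are fixed; a random design independent of the errors is handled by conditioning. Suppose that
\[
\bar X_n=\frac1n\sum_{i=1}^nX_i\to0,\qquad D_n=\frac1n\sum_{i=1}^nX_iX_i^\top\to D,
\]
with $D$ positive definite. Let $(\hat b_\tau,\hat\beta_\tau)$ be any measurable minimizer of $\sum_i\rho_\tau(Y_i-b-\beta^\top X_i)$ over $(b,\beta)$, where $\rho_\tau(u)=u\{\tau-I(u\le0)\}$. The Bahadur representation is the statement
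\begin{equation}\label{bah}
\begin{pmatrix}\hat b_\tau-b_\tau\\ \hat\beta_\tau-\beta\end{pmatrix}
=\frac1{nf(b_\tau)}\sum_{i=1}^n\begin{pmatrix}1\\ D^{-1}X_i\end{pmatrix}\{\tau-I(e_i\le b_\tau)\}+O_p(n^{-3/4}).
\end{equation}
LLWZ display its last $p$ rows, writing $f(Q(\tau))$ for $f(b_\tau)$. They assume regularity conditions under which it holds, referring to \citet{Koenker05} among others, but do not list them. Centring of the design is implicit in their formula, since translating the $X_i$ changes $D$ and leaves $\hat\beta_\tau$ unchanged. \hfill$\Box$

\medskip
{\it Example 2 (Nonparametric regression)}. Let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$, where $X$ has density $f_X$ on $[0,1]$, $Y=r(X)+e$, $E(e|X)=0$ and $\mathrm{Var}(e|X)=\sigma^2$. Fix $x\in(0,1)$ and $0<\eta<1$, and put $h=n^{-\eta}$. For $\tau>0$ the Nadaraya--Watson estimator is
\[
\hat r_\tau(x)=\frac{\sum_iK\{(X_i-x)/(\tau h)\}Y_i}{\sum_iK\{(X_i-x)/(\tau h)\}}.
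\]
Its leading bias is proportional to $\tau^2$. \hfill$\Box$

\section{THE COMPOSITE ESTIMATORS}

\subsection{Estimation by Regression}

Fix distinct $\tau_1,\dots,\tau_m$ and weights $\mathbf w=(w_1,\dots,w_m)^\top$ with sum one. Suppose that $\hat\theta_{\tau_k}=\theta+\xi_k\varphi_n+\epsilon_n(\tau_k)$ with known $\xi_k$, and let $\bar\xi=\sum_kw_k\xi_k$. The ACR estimator is the intercept in the weighted regression of $\hat\theta_{\tau_k}$ on $\xi_k$:
\[
\tilde\theta=\sum_kg_k\hat\theta_{\tau_k},\qquad g_k=w_ks_k,\qquad
s_k=1-\frac{\bar\xi(\xi_k-\bar\xi)}{\sum_jw_j(\xi_j-\bar\xi)^2},
\]
where the denominator is assumed nonzero. Since $\sum_kw_k(\xi_k-\bar\xi)=0$,
\begin{equation}\label{g}
\sum_kg_k=1,\qquad\sum_kg_k\xi_k=0.
\end{equation}
Hence $\tilde\theta-\theta=\sum_kg_k\epsilon_n(\tau_k)$, which is Theorem 4.1 of LLWZ. When $\varphi_n$ is known, they instead subtract an estimate of $\xi_k\varphi_n$ from $\hat\theta_{\tau_k}$ and average with weights $w_k$.

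\subsection{Estimators for the Two Examples}

{\it (a) Quantile regression.} The second construction gives
\begin{equation}\label{acr}
\tilde\beta=\sum_{k=1}^mw_k\Big[\hat\beta_{\tau_k}-\frac{D_n^{-1}}{nf(\hat b_{\tau_k})}
\sum_{i=1}^nX_i\{\tau_k-I(Y_i\le\hat b_{\tau_k}+\hat\beta_{\tau_k}^\top X_i)\}\Big].
\end{equation}

{\it (b) Kernel regression.} The first construction is applied with $\xi_k=\tau_k^2$. In the second, the term subtracted is a multiple of $\sum_iK\{(X_i-x)/(\tau_kh)\}\{Y_i-\hat r_{\tau_k}(x)\}$, which is zero by the definition of $\hat r_{\tau_k}$. The two estimators of LLWZ are therefore
\[
\tilde r_1(x)=\sum_kg_k\hat r_{\tau_k}(x),\qquad\tilde r_2(x)=\sum_kw_k\hat r_{\tau_k}(x).
\]

\section{THEORETICAL PROPERTIES AND WEIGHTS}

The labels (C2)--(C5) follow LLWZ. For Example 1 the conditions are:
\begin{itemize}
\item[(C2)] $\max_{i\le n}\|X_i\|\le cn^\nu$, where $c>0$ and $0\le\nu<1/2$.
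\item[(C3)] $f$ has a continuous derivative.
\end{itemize}
Define
\begin{gather*}
\zeta_i=\sum_{k=1}^mw_k\frac{\tau_k-I(e_i\le b_{\tau_k})}{f(b_{\tau_k})},\qquad
A_0=\Big(\frac{\min(\tau_k,\tau_j)-\tau_k\tau_j}{f(b_{\tau_k})f(b_{\tau_j})}\Big)_{k,j=1}^m,\\
\delta_n=n^{-1/4}\Big(1+\frac1n\sum_{i=1}^n\|X_i\|^3\Big)^{1/2}+\|\bar X_n\|+\|D_n-D\|.
\end{gather*}
Under (C2), $n^{-1}\sum_i\|X_i\|^3\le cn^\nu\,\mathrm{tr}D_n$, so $\delta_n\to0$.

\medskip\noindent{\bf Theorem 4.1} (LLWZ, Theorem 4.3). {\it In Example 1, under (C2) and (C3),
\begin{equation}\label{main}
\tilde\beta-\beta=D^{-1}\frac1n\sum_{i=1}^nX_i\zeta_i+R_n,\qquad R_n=O_p(n^{-1/2}\delta_n),
\end{equation}
and
\[
\sqrt n(\tilde\beta-\beta)\tod N(0,\mathbf w^\top A_0\mathbf w\,D^{-1}).
\]
Moreover:
\begin{itemize}
\item[(1)] If $n^{-1}\sum_i\|X_i\|^3=O(1)$ and $\|\bar X_n\|+\|D_n-D\|=O(n^{-1/4})$, then (\ref{bah}) holds and $R_n=O_p(n^{-3/4})$.
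\item[(2)] $R_n=O_p(n^{-3/4})$ also for every other design for which (\ref{bah}) holds at $\tau_1,\dots,\tau_m$.
\end{itemize}}

{\bf Remark 4.1.}
\begin{itemize}
\item[(a)] {\it Regularity conditions}. The expansion (\ref{main}), the normal limit and part (1) are proved without assuming (\ref{bah}). Part (2) shows that the conclusion does not depend on how the unlisted conditions for (\ref{bah}) are chosen.
\item[(b)] {\it The rate}. Some condition beyond (C2) and (C3) is needed for the rate $n^{-3/4}$. Take $p=1$ and $X_{2j-1}=-X_{2j}=\{1+1/\log(j+1)\}^{1/2}$, so that $D_n-D\sim1/\log n$. The proof applies unchanged with $D_n$ in place of $D$, and then gives a remainder $O_p(n^{-3/4})$. Thus $R_n$ in (\ref{main}) has exact order $n^{-1/2}/\log n$.
\item[(c)] {\it Weights}. By the Cauchy--Schwarz inequality, the limiting variance is least at $\mathbf w=A_0^{-1}\mathbf 1/(\mathbf 1^\top A_0^{-1}\mathbf 1)$, as in \citet{Koenker84} and LLWZ.
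\end{itemize}

For Example 2 the conditions are:
\begin{itemize}
\item[(C4)] $K$ is symmetric, $\int K=1$, $\int(1+u^2)|K(u)|\,du<\infty$ and $\int K^2<\infty$. Both $r$ and $f_X$ have two bounded continuous derivatives, and $f_X(x)>0$.
\item[(C5)] The same holds with $u^4$ in place of $u^2$, and with four derivatives.
\item[(U)] $\omega(t)=\sup_yE\{e^2I(|e|>t)\,|\,X=y\}\to0$ as $t\to\infty$.
\end{itemize}
Condition (U) is automatic when $e$ is independent of $X$. Put $K_k(u)=K(u/\tau_k)/\tau_k$ and
\[
A_1(\mathbf w)=\Big(s_ks_j\int K_kK_j\Big)_{k,j=1}^m,\qquad A_2=\Big(\int K_kK_j\Big)_{k,j=1}^m.
\]
The requirement $\int K^2<\infty$ says only that $A_2$ is finite.

\medskip\noindent{\bf Theorem 4.2} (LLWZ, Theorem 4.4, corrected). {\it In Example 2, assume (C4) and (U), and let $d(x)$ and, under (C5), $c(x)$ be given by (\ref{dc}).
\begin{itemize}
\item[(1)] There are constants $c_n(x)=o(h^2)$ such that
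\[
\sqrt{nh}\,\{\tilde r_1(x)-r(x)-c_n(x)\}\tod N\Big(0,\mathbf w^\top A_1(\mathbf w)\mathbf w\frac{\sigma^2}{f_X(x)}\Big).
\]
Under (C5), $c_n(x)=h^4c(x)\sum_kg_k\tau_k^4+o(h^4)$, and the last term may be dropped if $\eta\ge1/9$.
\item[(2)] If $\eta\ge1/5$, then
\[
\sqrt{nh}\,\Big\{\tilde r_2(x)-r(x)-h^2d(x)\sum_kw_k\tau_k^2\Big\}\tod N\Big(0,\mathbf w^\top A_2\mathbf w\frac{\sigma^2}{f_X(x)}\Big).
\]
\end{itemize}}

{\bf Remark 4.2.} The proof is the classical kernel argument combined with (\ref{g}), and I claim no new idea for it. LLWZ omit (U), and they omit the term $o(h^4)$ for all $\eta$. Neither omission is valid in general. In the following examples $X$ is uniform and $K$ is the uniform density on $[-1,1]$.
\begin{itemize}
\item[(a)] {\it Error tails}. Let $r=0$ and $\pi(y)=|y-x|^{1/\eta}$. Given $X=y\ne x$, let $e$ take each of the values $\pm\sigma\pi(y)^{-1/2}$ with probability $\pi(y)/2$, and be zero otherwise. The expected number of nonzero errors in the kernel windows is $O(nh^{1+1/\eta})=O(h)$. Both estimators are then zero with probability tending to one, so the normal limits fail.
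\item[(b)] {\it Centring}. For $\eta<1/9$ choose $0<\alpha<1$ with $\eta(9+2\alpha)<1$. Take independent normal errors, $r(y)=|y-x|^{4+\alpha}$ and $(\tau_1,\tau_2)=(1,2)$, so that $(g_1,g_2)=(4/3,-1/3)$. For large $n$ the centring found in the proof is $c_n(x)=(4-2^{4+\alpha})h^{4+\alpha}/(15+3\alpha)$. Hence $\sqrt{nh}\,|c_n(x)-\kappa h^4|\to\infty$ for every constant $\kappa$.
\end{itemize}

\section*{APPENDIX: PROOFS}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Assume the conditions of Theorem 4.1 and fix $\tau$. Put $q=p+1$ and
\begin{gather*}
z_i=\frac1{\sqrt n}\begin{pmatrix}1\\D^{-1/2}X_i\end{pmatrix},\qquad a_i=\|z_i\|,\\
\eps_i=f(b_\tau)(e_i-b_\tau),\qquad
\hat t=\sqrt n\,f(b_\tau)\begin{pmatrix}\hat b_\tau-b_\tau\\D^{1/2}(\hat\beta_\tau-\beta)\end{pmatrix}.
\end{gather*}
The definition of $\delta_n$ gives
\begin{equation}\label{des}
\sum_ia_i^3=O(\delta_n^2),\qquad\Big\|\sum_iz_iz_i^\top-I_q\Big\|=O(\delta_n).
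\end{equation}
In particular, $\max_ia_i\to0$ and $\sum_ia_i^2\to q$. The distribution function $G$ of $\eps_i$ is twice continuously differentiable, with $G(0)=\tau$ and $G'(0)=1$.

The vector $\hat t$ minimizes the convex function $\Phi(t)=\sum_i\rho_\tau(\eps_i-z_i^\top t)$. A subgradient of $\Phi$ at $t$ is the score
\[
S(t)=\sum_iz_i\{I(\eps_i\le z_i^\top t)-\tau\}.
\]
Let $t^*=-S(0)$. Then $E\|t^*\|^2\le\sum_ia_i^2$, and (\ref{bah}) says exactly that $\hat t-t^*=O_p(n^{-1/4})$.

\medskip\noindent{\bf Lemma A.1.} {\it Fix $M\ge1$. Let $V$ be a measurable $\mathbb R^q$-valued function of $(\eps_1,\dots,\eps_n)$ with $\|V\|\le M$, which moves by at most $a_i$ when $\eps_i$ alone is changed. For large $n$, uniformly in such $V$,
\[
E\|S(V)-S(0)-V\|\le C_M\delta_n.
\]}

\noindent{\it Proof.} Constants $C$ may depend on $M$. Take $n$ so large that $2\max_ia_i\le1$ and $G'(y)\le2$ for $|y|\le2M\max_ia_i$. For fixed $t$ define the centred variables
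\[
\psi_i(t)=I(\eps_i\le z_i^\top t)-I(\eps_i\le0)-G(z_i^\top t)+\tau.
\]
Since $G(y)-\tau=y+O(y^2)$ near zero, (\ref{des}) gives
\begin{equation}\label{dec}
\Big\|S(t)-S(0)-t-\sum_iz_i\psi_i(t)\Big\|\le C\delta_n\quad\text{for }\|t\|\le M.
\end{equation}
The left side is nonrandom. If $\|t\|\le M$ and $\|s-t\|\le\gamma\le M$, then
\[
|\psi_i(s)-\psi_i(t)|\le B_i(t,\gamma):=I(|\eps_i-z_i^\top t|\le a_i\gamma)+2a_i\gamma,
\]
and $EB_i(t,\gamma)\le6a_i\gamma$. As $\psi_i(0)=0$, it follows that $|\psi_i(s)|\le B_i(0,M)$ whenever $\|s\|\le M$. Also $|\psi_i|\le2$, so $E\psi_i(V)^2\le Ca_i$.

For $i\ne j$, let $V'$ be $V$ computed with $\eps_i$ and $\eps_j$ replaced by zero. Then $\|V-V'\|\le\gamma:=a_i+a_j$, and so
\[
|\psi_i(V)\psi_j(V)-\psi_i(V')\psi_j(V')|\le B_i(V',\gamma)B_j(0,M)+B_i(0,M)B_j(V',\gamma).
\]
The variables $V'$, $\eps_i$ and $\eps_j$ are independent. Given $V'$, therefore, $\psi_i(V')\psi_j(V')$ has mean zero, and each product on the right has independent factors. Hence $|E\psi_i(V)\psi_j(V)|\le Ca_ia_j(a_i+a_j)$. Expanding the square,
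\[
E\Big\|\sum_iz_i\psi_i(V)\Big\|^2\le C\sum_ia_i^3+C\sum_{i\ne j}a_i^2a_j^2(a_i+a_j)\le C\delta_n^2.
\]
Together with (\ref{dec}), this proves the lemma. \hfill$\Box$

\medskip\noindent{\bf Lemma A.2.} {\it $\hat t-t^*=O_p(\delta_n)$.}

\medskip\noindent{\it Proof.} Fix $M>1$ and $N>0$, and take $n$ so large that $\lambda:=N\delta_n\le1$. Let $v$ range over the $2q$ vectors of length $\lambda$ along the coordinate axes. Suppose that
\begin{equation}\label{good}
\|S(t^*+v)-v\|\le\frac{\lambda}{2\sqrt q}\quad\text{for all these }v.
\end{equation}
Put $\Delta=\hat t-t^*$ and choose $v$ with $v^\top\Delta\ge\lambda\|\Delta\|/\sqrt q$. By the subgradient inequality,
\begin{align*}
0\ge\Phi(\hat t)-\Phi(t^*+v)&\ge S(t^*+v)^\top(\Delta-v)\\
&\ge\frac{\lambda\|\Delta\|}{\sqrt q}-\lambda^2-\frac{\lambda}{2\sqrt q}(\|\Delta\|+\lambda).
\end{align*}
Thus (\ref{good}) implies $\|\Delta\|\le(2\sqrt q+1)\lambda$.

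Let $\Pi$ be the projection onto the ball of radius $M-1$ about zero. Changing $\eps_i$ moves $t^*$ by at most $a_i$, and $\Pi$ does not increase distances. So Lemma A.1 applies to each $V=\Pi t^*+v$. When $\|t^*\|\le M-1$,
\[
S(V)-S(0)-V=S(t^*+v)-v.
\]
Markov's inequality now gives
\[
\limsup_nP\{\|\Delta\|>(2\sqrt q+1)N\delta_n\}\le\frac q{(M-1)^2}+\frac{4q^{3/2}C_M}{N}.
\]
Choose $M$ large, and then $N$. \hfill$\Box$

\medskip\noindent{\bf Lemma A.3.} {\it If $\hat t-t^*=O_p(\lambda_n)$ for positive constants $\lambda_n\to0$, then $S(\hat t)=O_p(\lambda_n)$.}

\medskip\noindent{\it Proof.} Zero is a subgradient of $\Phi$ at $\hat t$. So $\sum_iz_i(\pi_i-\tau)=0$ for some $\pi_i\in[0,1]$, with $\pi_i=I(\eps_i\le z_i^\top\hat t)$ unless $\eps_i=z_i^\top\hat t$. Subtracting this from $S(\hat t)$ gives
\[
\|S(\hat t)\|\le\sum_ia_iI(\eps_i=z_i^\top\hat t).
\]
For large $N$ and $n$, with probability as close to one as desired, $\|\hat t-t^*\|\le N\lambda_n$ and $\max_i|z_i^\top\hat t|\le1$. On this event the last sum is at most
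\[
W=\sum_ia_iI(|\eps_i|\le1,\ |\eps_i-z_i^\top t^*|\le a_iN\lambda_n).
\]
Given all errors other than $\eps_i$, the vector $t^*$ has only two possible values. The $i$th indicator thus confines $\eps_i$ to two fixed subintervals of $[-1,1]$, each of length at most $2a_iN\lambda_n$. Since $G'$ is bounded on $[-1,1]$, $EW\le CN\lambda_n\sum_ia_i^2$. Markov's inequality finishes the proof. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem 4.1.} The last $p$ coordinates in Lemma A.2 give
\[
\hat\beta_\tau-\beta=\frac{D^{-1}}{nf(b_\tau)}\sum_iX_i\{\tau-I(e_i\le b_\tau)\}+O_p(n^{-1/2}\delta_n).
\]
The first coordinate gives $f(\hat b_\tau)\to f(b_\tau)>0$ in probability. The correction added to $\hat\beta_\tau$ in (\ref{acr}) is $n^{-1/2}f(\hat b_\tau)^{-1}D_n^{-1}D^{1/2}$ times the last $p$ coordinates of $S(\hat t)$. By Lemma A.3 it is $O_p(n^{-1/2}\delta_n)$. Summing over $\tau=\tau_k$ with weights $w_k$ proves (\ref{main}).

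In part (1), $\delta_n=O(n^{-1/4})$, so Lemma A.2 and (\ref{main}) give both assertions. In part (2), the argument just given applies with $n^{-1/4}$ in place of $\delta_n$.

Finally, the $\zeta_i$ are i.i.d., bounded and centred, with variance $\mathbf w^\top A_0\mathbf w$. Since $\max_i\|X_i\|/\sqrt n\to0$ and $D_n\to D$, the Lindeberg--Feller theorem gives $n^{-1/2}\sum_iX_i\zeta_i\tod N(0,\mathbf w^\top A_0\mathbf w\,D)$. The normal limit follows from (\ref{main}). \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem 4.2.} Extend $r$ and $f_X$ by zero outside $[0,1]$. Put $U_i=(X_i-x)/h$, $H(y)=\{r(y)-r(x)\}f_X(y)$ and
\[
\bar r_k=\frac{E\{K_k(U_1)Y_1\}}{EK_k(U_1)}=r(x)+\frac{\int K(u)H(x+\tau_khu)\,du}{\int K(u)f_X(x+\tau_khu)\,du}.
\]
Let $\ell=2$ under (C4) and $\ell=4$ under (C5). For each of $H$ and $f_X$, the error of the Taylor polynomial of degree $\ell$ at $x$, divided by $|y-x|^\ell$, is bounded and tends to zero as $y\to x$. By dominated convergence, both integrals may be expanded with error $o(h^\ell)$. Odd moments of $K$ vanish, so
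\begin{equation}\label{bias}
\bar r_k-r(x)=\begin{cases}d(x)\tau_k^2h^2+o(h^2)&\text{under (C4)},\\
d(x)\tau_k^2h^2+c(x)\tau_k^4h^4+o(h^4)&\text{under (C5)},\end{cases}
\end{equation}
where, with $\mu_j=\int u^jK(u)\,du$,
\begin{equation}\label{dc}
d(x)=\frac{\mu_2H''(x)}{2f_X(x)},\qquad c(x)=\frac{\mu_4H^{(4)}(x)-12\mu_2d(x)f_X''(x)}{24f_X(x)}.
\end{equation}

Next,
\[
\sqrt{nh}\,\{\hat r_{\tau_k}(x)-\bar r_k\}=\frac{(nh)^{-1/2}\sum_iK_k(U_i)\{e_i+r(X_i)-\bar r_k\}}{(nh)^{-1}\sum_iK_k(U_i)}.
\]
The denominator has mean tending to $f_X(x)$ and variance $O(1/(nh))$. In the numerator, the part containing $e_i$ is centred with bounded variance. The remaining part is centred by the choice of $\bar r_k$, and its variance is
\[
\int K_k(u)^2\{r(x+hu)-\bar r_k\}^2f_X(x+hu)\,du\to0.
\]
Hence, for fixed $\mathbf v\in\mathbb R^m$ and $L=\sum_kv_kK_k$,
\begin{equation}\label{lin}
\sqrt{nh}\sum_kv_k\{\hat r_{\tau_k}(x)-\bar r_k\}=\frac1{f_X(x)}\sum_i\frac{L(U_i)e_i}{\sqrt{nh}}+o_p(1).
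\end{equation}
The sum on the right has variance tending to $\sigma^2f_X(x)\int L^2$, and $\int L^2=\mathbf v^\top A_2\mathbf v$. Its Lindeberg sum at level $\gamma>0$ is at most
\[
\sup f_X\int_{L\ne0}L(u)^2\,\omega\big(\gamma\sqrt{nh}/|L(u)|\big)\,du,
\]
which tends to zero by (U) and dominated convergence. So (\ref{lin}) converges in distribution to $N(0,\mathbf v^\top A_2\mathbf v\,\sigma^2/f_X(x))$.

For (1), take $v_k=g_k$ and $c_n(x)=\sum_kg_k\bar r_k-r(x)$. Then $\mathbf v^\top A_2\mathbf v=\mathbf w^\top A_1(\mathbf w)\mathbf w$, and (\ref{g}) cancels the $h^2$ term in (\ref{bias}). If $\eta\ge1/9$, then $\sqrt{nh}\,h^4\le1$, so the term $o(h^4)$ is negligible. For (2), take $\mathbf v=\mathbf w$ and use (\ref{bias}) with $\sqrt{nh}\,h^2\le1$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{Bahadur} Bahadur, R. R. (1966), ``A note on quantiles in large samples'', {\it Ann. Math. Statist.}, {\bf 37}, 577--580.

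\bibitem[Bousquet and Elisseeff(2002)]{BE} Bousquet, O. and Elisseeff, A. (2002), ``Stability and generalization'', {\it J. Mach. Learn. Res.}, {\bf 2}, 499--526.

\bibitem[Chen, Syrgkanis and Austern(2022)]{CSA} Chen, Q., Syrgkanis, V. and Austern, M. (2022), ``Debiased machine learning without sample-splitting for stable estimators'', arXiv:2206.01825.

\bibitem[Ghosh(1971)]{Ghosh} Ghosh, J. K. (1971), ``A new proof of the Bahadur representation of quantiles and an application'', {\it Ann. Math. Statist.}, {\bf 42}, 1957--1961.

\bibitem[H\"ardle(1986)]{Hardle} H\"ardle, W. (1986), ``A note on jackknifing kernel regression function estimators'', {\it IEEE Trans. Inform. Theory}, {\bf 32}, 298--300.

\bibitem[He and Shao(1996)]{HS} He, X. and Shao, Q.-M. (1996), ``A general Bahadur representation of $M$-estimators and its application to linear regression with nonstochastic designs'', {\it Ann. Statist.}, {\bf 24}, 2608--2630.

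\bibitem[Hjort and Pollard(1993)]{HP} Hjort, N. L. and Pollard, D. (1993), ``Asymptotics for minimisers of convex processes'', preprint, arXiv:1107.3806.

\bibitem[Jure\v{c}kov\'a(1984)]{Jur} Jure\v{c}kov\'a, J. (1984), ``Regression quantiles and trimmed least squares estimator under a general design'', {\it Kybernetika}, {\bf 20}, 345--357.

\bibitem[Kiefer(1967)]{Kiefer} Kiefer, J. (1967), ``On Bahadur's representation of sample quantiles'', {\it Ann. Math. Statist.}, {\bf 38}, 1323--1342.

\bibitem[Koenker(1984)]{Koenker84} Koenker, R. (1984), ``A note on L-estimates for linear models'', {\it Statist. Probab. Lett.}, {\bf 2}, 323--325.

\bibitem[Koenker(2005)]{Koenker05} Koenker, R. (2005), {\it Quantile Regression}, Cambridge University Press.

\bibitem[Lin, Li, Wang and Zhu(2013)]{LLWZ} Lin, L., Li, F., Wang, K. and Zhu, L. (2013), ``Asymptotic composite estimation'', arXiv:1312.7525.

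\bibitem[Lin, Li, Wang and Zhu(2019)]{LLWZ19} Lin, L., Li, F., Wang, K. and Zhu, L. (2019), ``Composite estimation: an asymptotically weighted least squares approach'', {\it Statist. Sinica}, {\bf 29}, 1367--1393.

\bibitem[Niemiro(1992)]{Niemiro} Niemiro, W. (1992), ``Asymptotics for $M$-estimators defined by convex minimization'', {\it Ann. Statist.}, {\bf 20}, 1514--1533.

\bibitem[Pollard(1991)]{Pollard} Pollard, D. (1991), ``Asymptotics for least absolute deviation regression estimators'', {\it Econometric Theory}, {\bf 7}, 186--199.

\bibitem[Rogers and Wagner(1978)]{RW} Rogers, W. H. and Wagner, T. J. (1978), ``A finite sample distribution-free performance bound for local discrimination rules'', {\it Ann. Statist.}, {\bf 6}, 506--514.

\bibitem[Schucany and Sommers(1977)]{SS} Schucany, W. R. and Sommers, J. P. (1977), ``Improvement of kernel type density estimators'', {\it J. Amer. Statist. Assoc.}, {\bf 72}, 420--423.

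\bibitem[Zou and Yuan(2008)]{ZY} Zou, H. and Yuan, M. (2008), ``Composite quantile regression and the oracle model selection theory'', {\it Ann. Statist.}, {\bf 36}, 1108--1126.

\end{thebibliography}
\end{document}
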